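# Which Fixed Points Allow a Single Timescale? A Delta-Convex Characterization for Coupled Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Chen showed that coupled stochastic approximation (SA) attains the rates of single-sequence SA in a single timescale when the lower-level fixed point is a smooth function of the main variable. Later work removed smoothness for Lipschitz increments. Neither result covers a nonsmooth lower level, where the increment jumps and the fixed point has kinks. For two sequences, we determine exactly which Lipschitz fixed-point maps guarantee the $\mathcal O(1/k)$ and $\mathcal O(1/\sqrt K)$ rates when the increment may be discontinuous. If the lower-level variable has dimension at least two, the map must lie, on every ball of radius $r$, within $\mathcal O(r^2)$ of a difference of uniformly Lipschitz convex functions. In dimension one every Lipschitz map qualifies. The characterization follows from upper and lower bounds on the worst-case error of each individual map, which match up to constants in the error and in the step-size ratio. As an application, we obtain the $\mathcal O(1/k)$ rate for subgradient lower levels with moving hinge, absolute or quantile losses.

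## 1 Introduction

Double-sequence SA (Borkar, 1997) solves two coupled equations from noisy evaluations by the update

$$
x_{k+1}=x_k+\alpha_k\big(v(x_k,y_k)+\xi_k\big),\qquad y_{k+1}=y_k+\beta_k\big(h(x_k,y_k)+\psi_k\big),\tag{1}
$$

where $x_k\in\mathbb R^{d_0}$ and $y_k\in\mathbb R^{d_1}$. If $x$ were frozen, the lower-level sequence would converge to a fixed point $y^*(x)$, which we denote by $\phi(x)$. The update runs in a *single timescale* if $\beta_k/\alpha_k$ is constant.

**Prior art with smooth fixed points.** For strongly monotone increments, Doan (2021) proved a mean-square rate of $\mathcal O(k^{-2/3})$ using two timescales. Shen and Chen (2022) improved it to $\mathcal O(1/k)$ in a single timescale by assuming that $\nabla\phi$ is Lipschitz. They also obtained $\mathcal O(1/\sqrt K)$ when the main increment is the gradient of a non-concave function. For two sequences, their proof uses the Lipschitz continuity of $h$ only to bound the size of a step. Their argument thus rests on a property of $\phi$ alone.

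**Prior art with Lipschitz increments.** Huang et al. (2024) and Chandak (2025) removed the smoothness assumption, obtaining $\tilde{\mathcal O}(1/K)$ and $\mathcal O(1/k)$ respectively. Both compare the values of $h$ at nearby points and need Lipschitz-type continuity to do so.

A subgradient lower level can violate both hypotheses. This suggests identifying the property of $\phi$ that smoothness stands in for.

> **Q1: Which maps $\phi$ guarantee the single-timescale rates, whatever increment is used to track them?**

> **Q2: For a given map $\phi$, what is the worst-case error at given step sizes?**

**Our contributions.** We answer both questions for Lipschitz $\phi$; see Table 1. The relevant notion is approximation by *delta-convex* (DC) functions, that is, differences of convex functions.

**C1) The error of an individual map.** We bound the worst-case error from above and below by one DC approximation modulus of $\phi$ (Theorems 1 and 2).

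**C2) A characterization.** For $d_1\ge2$, each single-timescale rate holds if and only if $\phi$ is DC up to a second-order error. For $d_1=1$, no condition is needed (Theorem 3).

**C3) Nonsmooth lower levels.** Piecewise affine functions of smooth features satisfy the condition. This gives the $\mathcal O(1/k)$ rate for subgradient lower levels whose kinks move with $x$ (Corollary 1).

| | Increment $h$ | Lipschitz fixed point $\phi$ | Rate | Converse |
|---|---|---|---|---|
| Shen and Chen (2022) | Lipschitz in $y$ | Lipschitz Jacobian | $\mathcal O(1/k)$ | – |
| Huang et al. (2024) | Lipschitz-type | any | $\tilde{\mathcal O}(1/K)$ | – |
| Chandak (2025) | Lipschitz | any | $\mathcal O(1/k)$ | – |
| This work, $d_1=1$ | may be discontinuous | any | $\mathcal O(1/k)$ | – |
| This work, $d_1\ge2$ | may be discontinuous | second-order DC | $\mathcal O(1/k)$ | yes |

*Table 1: Single-timescale guarantees in the strongly monotone case.*

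**Roadmap.** Section 2 states the general results and Section 3 applies them. All proofs are in the appendices.

## 2 Main Results: Fixed Points That Allow a Single Timescale

Fix constants $L\ge5$, $\lambda\in(0,1]$ and $\sigma\ge9$. These normalizations lose no generality in the upper bounds. The maps $h$ and $v$ are Borel, and $\mathbb E_k$ denotes expectation given the history up to $(x_k,y_k)$.

**Assumption 1 (Fixed point).** The map $\phi:\mathbb R^{d_0}\to\mathbb R^{d_1}$ is $L$-Lipschitz.

**Assumption 2 (Lower-level increment).** With $e=y-\phi(x)$, we have $\langle e,h(x,y)\rangle\le-\lambda\|e\|^2$ and $\|h(x,y)\|\le L(1+\|e\|)$.

**Assumption 3 (Main increment).** The maps $v(x):=v(x,\phi(x))$ and $y\mapsto v(x,y)$ are $L$-Lipschitz.

**Assumption 4 (Bias and variance).** We have $\|\mathbb E_k\xi_k\|^2\le\sigma^2\alpha_k$, $\|\mathbb E_k\psi_k\|^2\le\sigma^2\beta_k$, $\mathbb E_k\|\xi_k\|^2\le\sigma^2$ and $\mathbb E_k\|\psi_k\|^2\le\sigma^2$.

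These follow Shen and Chen, except that smoothness of $\phi$ is dropped and continuity of $h$ is replaced by a growth bound. We also impose one of the next two assumptions.

**Assumption 5 (Strongly monotone case).** For some $x^*$, we have $v(x^*)=0$ and $\langle x-x^*,v(x)\rangle\le-\lambda\|x-x^*\|^2$ for all $x$.

**Assumption 6 (Non-strongly-monotone case).** We have $v(x)=\nabla F(x)$ for a function $F\le C_F$.

The error is $\mathcal E_k=X_k+\|e_k\|^2$, where $e_k=y_k-\phi(x_k)$. Here $X_k=\|x_k-x^*\|^2$ under Assumption 5 and $X_k=\|\nabla F(x_k)\|^2$ under Assumption 6.

**Definition 1 (DC modulus).** Let $D(r,\Lambda)$ be the infimum of all $\varepsilon$ with the following property. For each closed ball of radius $r$ and each coordinate $\phi_i$, there are $\Lambda$-Lipschitz convex functions $f_+,f_-$ on $\mathbb R^{d_0}$ with $|\phi_i-(f_+-f_-)|\le\varepsilon$ on that ball. Put

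$$
\omega(\alpha,\Lambda)=\inf\big\{\varepsilon>0:\ D(\alpha/\sqrt\varepsilon,\Lambda)\le\varepsilon\big\}.
$$

We call $\phi$ **second-order DC** if $D(r,\Lambda)=\mathcal O(r^2)$ as $r\to0$ for some fixed $\Lambda$.

The modulus $D$ is nondecreasing in $r$ and nonincreasing in $\Lambda$. Constant approximants give $D(r,\Lambda)\le Lr$, so $\omega(\alpha,\Lambda)\le(L\alpha)^{2/3}$.

### 2.1 The worst-case error of a given fixed point

**Theorem 1 (Upper bound).** *There are $c,C>0$, depending only on $L,\lambda,\sigma,d_1$, with the following property. Suppose Assumptions 1–4 hold, $\Lambda\ge L$, $\Lambda\alpha\le c\beta$ and $\beta\le c$. Let $\alpha_k\in[\alpha/2,\alpha]$ and $\beta_k\in[\beta/2,\beta]$ for $k\le K$. Under Assumption 5,*

$$
\mathbb E\mathcal E_k\le Ce^{-c\alpha(k-1)}\,\mathbb E\mathcal E_1+C\big(\beta+\omega(\alpha,\Lambda)\big),\qquad k\le K+1.
$$

*Under Assumption 6,*

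$$
\frac1K\sum_{k=1}^K\mathbb E\mathcal E_k\le C\,\frac{1+C_F-F(x_1)+\|e_1\|^2}{\alpha K}+C\big(\beta+\omega(\alpha,\Lambda)\big).
$$

*If $d_1=1$, both bounds hold without the term $\omega$.*

**Theorem 2 (Lower bound).** *There are $c,A>0$, depending only on $L$, with the following property. Let $d_1\ge2$, let $\phi$ be any $L$-Lipschitz map, and take constant step sizes $0<\alpha\le\beta\le c$. Then some problem with fixed point $\phi$ and zero-mean noise satisfies Assumptions 1–6, starts at its solution, and has*

$$
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\|e_k\|^2\ge c\big(\beta+\omega(\alpha,A\beta/\alpha)\big).
$$

Thus the ratio $\beta/\alpha$ is, up to constants, the largest DC constant that the lower level can follow. These constants disappear when $\beta$ is optimized. For $d_1\ge2$ and small $\alpha$, the least worst-case long-run error over $\beta\in[\alpha,c]$ is

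$$
\Theta\Big(\inf_{\Lambda\ge L}\big\{\Lambda\alpha+\omega(\alpha,\Lambda)\big\}\Big).
$$

Both theorems come from one duality. Although the noise in $x_k$ is centered, curvature gives $\phi(x_k)$ a drift. A discontinuous increment can keep turning $e_k$ so that this drift enlarges it. Each turn takes time, during which $\|e_k\|$ contracts by about $\|e_k\|^2$. We therefore ask how much drift a martingale can extract from $\phi$ if it pays a fixed toll per move. A large profit gives a hard instance. A small profit gives a DC approximation, and the value function supplies a Lyapunov function.

### 2.2 The characterization

**Theorem 3.** *Let $\phi$ be $L$-Lipschitz. If $d_1\ge2$, the following are equivalent.*

1. *The map $\phi$ is second-order DC.*
2. *For some $a,k_0,B>0$ and $\gamma\ge1$, the step sizes $\alpha_k=a/(k+k_0)$ and $\beta_k=\gamma\alpha_k$ give $\mathbb E\mathcal E_k\le B/k$ for all $k$, on every problem with fixed point $\phi$ that satisfies Assumptions 1–5 and $\mathcal E_1\le1$.*
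3. *For some $a,K_0,B>0$ and $\gamma\ge1$, the step sizes $\alpha_k=a/\sqrt K$ and $\beta_k=\gamma\alpha_k$ give $\frac1K\sum_{k\le K}\mathbb E\mathcal E_k\le B/\sqrt K$ for all $K\ge K_0$, on every problem with fixed point $\phi$ that satisfies Assumptions 1–4 and 6 and $C_F-F(x_1)+\|e_1\|^2\le1$.*

*If $d_1=1$, statements 2 and 3 hold for every $L$-Lipschitz $\phi$.*

**Remark 1 (Comparison with prior art).** A Lipschitz Jacobian places $\phi$ within $\mathcal O(r^2)$ of an *affine* map on each ball of radius $r$. Theorem 3 shows that replacing "affine" by "DC" turns the sufficient condition of Shen and Chen into an exact one. It also shows that the conclusions of Huang et al. and Chandak do not extend to discontinuous increments (see Lemma 1(b)).

**Remark 2 (The hard instances).** The lower bounds always use the same increment: a contraction plus a unit-speed rotation about $\phi(x)$. The main increment and the noise depend on the step sizes, so the necessity concerns guarantees that are uniform over problems. The noise has bounded conditional variance but is not i.i.d.

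## 3 Application to Nonsmooth Lower-Level Problems

Consider the lower-level objective

$$
g(x,y)=\tfrac12y^\top Qy-\langle\theta_0(x),y\rangle+\frac1m\sum_{j=1}^m\ell_j\big(\langle a_j,y\rangle-\theta_j(x)\big).\tag{2}
$$

Here $Q\succ0$, and each $\ell_j:\mathbb R\to\mathbb R$ is convex and piecewise affine with finitely many pieces. The map $\theta=(\theta_0,\dots,\theta_m)$ is Lipschitz with a Lipschitz Jacobian. Examples include ridge-regularized support vector, least-absolute-deviation and quantile regression with targets that depend on $x$.

The lower level samples $j$ uniformly and takes a subgradient step using the right derivative of $\ell_j$. Its mean increment $h$ is in general discontinuous in both $x$ and $y$.

**Lemma 1 (Verifying the conditions).**

*(a) If $\theta$ is Lipschitz with a Lipschitz Jacobian and each coordinate of $T$ is a difference of Lipschitz convex functions, then $T\circ\theta$ is second-order DC. Every continuous piecewise affine $T$ with finitely many pieces qualifies.*

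*(b) The Lipschitz and everywhere differentiable map $\phi(x)=(x^2\sin(1/x),0)$, with $\phi(0)=0$, is not second-order DC.*

*(c) For (2), the map $\phi(x)=\arg\min_yg(x,y)$ is Lipschitz and second-order DC. Assumption 2 and the conditions on $\psi_k$ in Assumption 4 hold for suitable constants.*

**Corollary 1.** *Run (1) with the stochastic subgradient lower level for (2). Suppose $v$ and $\xi_k$ satisfy Assumptions 3 and 4. Then suitable single-timescale step sizes give $\mathbb E\mathcal E_k=\mathcal O(1/k)$ under Assumption 5, and an average error of $\mathcal O(1/\sqrt K)$ under Assumption 6.*

**Remark 3 (Scope).** The corollary covers simultaneous play in the game where $x$ maximizes a smooth payoff $f(x,y)$ and $y$ minimizes (2). Take $v=\nabla_xf$. Assumption 5 holds if the strong concavity of $f$ in $x$ exceeds $\mathrm{Lip}(\phi)$ times the Lipschitz constant of $\nabla_xf$ in $y$. Discontinuous bilevel hypergradients violate Assumption 3 and are not covered.

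## 4 Conclusions

When the lower-level increment may be discontinuous, the worst-case error of double-sequence SA is governed by how well the fixed point can be approximated by differences of convex functions. Finitely many piecewise affine kinks are compatible with a single timescale, while rapid oscillation can rule it out. Two questions remain open: whether the necessity persists for subgradient increments or i.i.d. noise, and what the characterization is for longer chains.

## Appendix A. Additional Related Works

**Regularity in two-timescale SA.** Han et al. (2024) and Sarkar and Aggarwal (2026) study how much local linearity is needed for the slow error to be of the order of its own step size when $\alpha_k\ll\beta_k$. Their obstruction is the transfer of fast fluctuations to the slow sequence. Ours acts in the opposite direction and persists when the step sizes are comparable.

**Delta-convexity and martingales.** Control functions for DC maps were developed by Veselý and Zajíček (1989). A function of one-dimensional Brownian motion is a semimartingale exactly when the function is locally DC (Çinlar et al., 1980). Kalton et al. (2008) characterize delta-convexity of quadratic forms through martingales. Building concave functions from extremal martingale problems is the method of Burkholder (1981), and Lemma 5 is a version of it with a toll. The link between a toll and uniform approximation parallels truncated variation (Łochowski and Miłoś, 2013).

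## Appendix B. Proof of Theorem 1

Here $C$ denotes constants depending only on $L,\lambda,\sigma,d_1$, and $\Delta$ denotes the change from step $k$ to step $k+1$. The next lemma is proved in Appendix F.

**Lemma 2 (Compensator).** *Let $\Lambda\ge L$ and $D(r,\Lambda)<\varepsilon$. There are $C\Lambda$-Lipschitz maps $\tilde\phi:\mathbb R^{d_0}\to\mathbb R^{d_1}$ and $V:\mathbb R^{d_0}\to[0,C\Lambda r]$ such that $\|\tilde\phi-\phi\|\le C\varepsilon$ everywhere and, for every square-integrable $U$ with mean $\bar u$,*

$$
\|\mathbb E\tilde\phi(U)-\tilde\phi(\bar u)\|+\mathbb EV(U)-V(\bar u)\le\frac{C\Lambda}r\,\mathbb E\|U-\bar u\|^2.\tag{3}
$$

### B.1 Analysis of the lower-level sequence

Set $\varepsilon=2(\beta+\omega(\alpha,\Lambda))$, $r=\alpha/\sqrt\varepsilon$ and $\eta=\Lambda\alpha/\beta+\beta\le2c$. For small $c$ we have $\alpha\le\beta\le\varepsilon\le1$. Since $\varepsilon>\omega(\alpha,\Lambda)$, we have $D(r,\Lambda)<\varepsilon$, so Lemma 2 applies. Define

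$$
\tilde e_k=y_k-\tilde\phi(x_k),\qquad \rho_k=\sqrt{\|\tilde e_k\|^2+\varepsilon},\qquad Z_k=\rho_k+V(x_k),\qquad W_k=Z_k^2 .
$$

For small $c$, $V\le C\Lambda\alpha/\sqrt\varepsilon\le\sqrt\varepsilon$. Hence $\rho_k\le Z_k\le2\rho_k$, and $W_k$ is within constant factors of $\|e_k\|^2+\varepsilon$.

**Bounding the drift of the target.** Assumption 3 gives $\|v(x_k,y_k)\|^2\le C\mathcal E_k$. Since $\Lambda\alpha\le\beta$,

$$
\mathbb E_k\|\Delta\tilde e\|^2+\mathbb E_k(\Delta Z)^2\le C\beta^2(1+\mathcal E_k).\tag{4}
$$

Apply (3) conditionally to $U=x_{k+1}$. Its mean is within $C\alpha(\sqrt{\mathcal E_k}+\sqrt\alpha)$ of $x_k$, and its variance is at most $\sigma^2\alpha^2$. Using $\alpha/r=\sqrt\varepsilon$, we obtain

$$
\|\mathbb E_k\Delta\tilde\phi\|+\mathbb E_k\Delta V\le C\Lambda\alpha\big(\sqrt{\mathcal E_k}+\sqrt\varepsilon\big).\tag{5}
$$

**One-step contraction.** Concavity of the square root gives $\Delta\rho\le(\langle\tilde e_k,\Delta\tilde e\rangle+\frac12\|\Delta\tilde e\|^2)/\rho_k$. Assumptions 2 and 4 give

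$$
\langle\tilde e_k,h(x_k,y_k)+\mathbb E_k\psi_k\rangle\le-\lambda\|e_k\|^2+C\varepsilon(1+\|e_k\|)+C\sqrt\beta\,(\|e_k\|+\varepsilon)\le-\tfrac\lambda2\|e_k\|^2+C\varepsilon .
$$

Together with (4), (5) and $\|\tilde e_k\|\le\rho_k$, this yields

$$
\mathbb E_k\Delta Z\le\frac{-\frac\lambda4\beta\|e_k\|^2+C\beta\varepsilon+C\beta^2\mathcal E_k}{\rho_k}+C\Lambda\alpha\big(\sqrt{\mathcal E_k}+\sqrt\varepsilon\big).
$$

Since $\Delta W=2Z_k\Delta Z+(\Delta Z)^2$ and $1\le Z_k/\rho_k\le2$, it follows that

$$
\mathbb E_k\Delta W\le-\tfrac\lambda2\beta\|e_k\|^2+C\beta\varepsilon+C\eta\beta\,\mathcal E_k .
$$

For small $\eta$ we conclude that

$$
\mathbb E_kW_{k+1}\le(1-c_1\beta)W_k+C_1\beta(\eta X_k+\varepsilon),\tag{6}
$$

where $c_1,C_1>0$ do not depend on $c$.

**The scalar case.** For $d_1=1$, take $\varepsilon=\beta$ and use the sup- and inf-convolutions

$$
\phi^+(x)=\sup_u\Big\{\phi(u)-\frac{\|u-x\|^2}{\sqrt\beta}\Big\},\qquad \phi^-(x)=\inf_u\Big\{\phi(u)+\frac{\|u-x\|^2}{\sqrt\beta}\Big\}.
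$$

They are $L$-Lipschitz, $0\le\pm(\phi^\pm-\phi)\le L^2\sqrt\beta/4$, and $\pm\phi^\pm+\|\cdot\|^2/\sqrt\beta$ is convex.

Let $t_k=(y_k-\phi^+(x_k))_+$. If $t_k>0$, then $e_k\ge t_k$, so $h(x_k,y_k)\le-\lambda t_k$. Jensen's inequality and $(t+s)_+^2\le t_+^2+2t_+s+s^2$ give

$$
\mathbb E_kt_{k+1}^2\le t_k^2+2t_k\big(-\lambda\beta_kt_k+C\beta^{3/2}+C\alpha\sqrt{\mathcal E_k}\big)+C\beta^2(1+\mathcal E_k).
$$

The same bound holds for $t'_k=(\phi^-(x_k)-y_k)_+$. Therefore $W_k=\beta+t_k^2+t_k'^2$ is comparable to $|e_k|^2+\beta$ and satisfies (6) with $\varepsilon=\beta$.

### B.2 Analysis of the main sequence

We have $\|v(x_k,y_k)+\mathbb E_k\xi_k-v(x_k)\|^2\le CW_k$ and $\alpha\le W_k$. Expand $\|x_{k+1}-x^*\|^2$ under Assumption 5, or use the $L$-smoothness of $F$ under Assumption 6. After adjusting $c_1$ and $C_1$, Young's inequality gives, respectively,

$$
\mathbb E_kX_{k+1}\le(1-c_1\alpha)X_k+C_1\alpha W_k,\qquad \mathbb E_kF(x_{k+1})\ge F(x_k)+c_1\alpha X_k-C_1\alpha W_k.\tag{7}
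$$

**Establishing convergence.** Put $H=2C_1/c_1$ and take $c$ small enough that $\eta H^2\le1$.

Under Assumption 5, let $m_k=\max\{\mathbb EX_k,H\,\mathbb EW_k\}$. By (6) and (7),

$$
\mathbb EX_{k+1}\le(1-\tfrac{c_1\alpha}2)m_k,\qquad H\,\mathbb EW_{k+1}\le(1-\tfrac{c_1\beta}2)m_k+\tfrac{c_1\beta}2H^2\varepsilon .
$$

So $(m_k-H^2\varepsilon)_+$ contracts by the factor $1-c_1\alpha/2$ at each step. This proves the first bound.

Under Assumption 6, let $\bar X$ and $\bar W$ be the averages of $\mathbb EX_k$ and $\mathbb EW_k$ over $k\le K$. Summing (6) and (7) gives

$$
\bar X\le\frac{C_F-F(x_1)}{c_1\alpha K}+\frac H2\bar W,\qquad \bar W\le\frac{W_1}{c_1\beta K}+\frac H2(\eta\bar X+\varepsilon).
$$

Substituting one inequality into the other proves the second bound. ∎

## Appendix C. Proof of Theorem 2

A *martingale tree* is a finite rooted tree with a point $x_\nu\in\mathbb R^{d_0}$ at each node $\nu$. Each internal node has a random child $\nu'$ with $\mathbb Ex_{\nu'}=x_\nu$. For a scalar function $f$, write

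$$
\delta_\nu=|\mathbb Ef(x_{\nu'})-f(x_\nu)|,\qquad s_\nu=\mathbb E\|x_{\nu'}-x_\nu\|^2 .
$$

The next lemma is proved in Appendix F.

**Lemma 3 (A profitable tree).** *Let $\Lambda\ge16L$, $D(r,\Lambda)>\varepsilon$ and $M=\Lambda/(16r)$. There are a coordinate $f$ of $\phi$, a martingale tree whose points form a set of diameter at most $4r$, and numbers $u_\nu\in[0,u_0]$ with the following properties. The root has value $u_0\in[\Lambda r/4,\Lambda r/2]$, the leaves have value $0$, and each internal node satisfies*

$$
u_\nu=\delta_\nu-\varepsilon-Ms_\nu+\mathbb Eu_{\nu'}.\tag{8}
$$

We turn this tree into an SA problem.

**Lemma 4.** *Let $d_1\ge2$, $A\ge A_0(L)$, $\alpha\le\beta\le\beta_0(A,L)$ and $\varepsilon\ge A^4\beta$. Suppose $D(\alpha/\sqrt\varepsilon,A\beta/\alpha)>\varepsilon$. Let $\alpha_k\in[\alpha/2,\alpha]$ and $\beta_k\in[\beta/2,\beta]$ on a window $I=\{k_1,\dots,k_1+n-1\}$. Then there is a problem with fixed point $\phi$ and zero-mean noise that satisfies Assumptions 1–6 and starts at its solution, for which the projection $\zeta_k$ of $e_k$ on two fixed coordinates obeys*

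$$
\frac{\sqrt A}{1024}\le\frac{2A^6}{\varepsilon}\cdot\frac1n\sum_{k\in I}\mathbb E|\zeta_k|^2+\frac{\log\big(2+2\mathbb E|\zeta_{k_1+n}|/\sqrt\beta\big)}{\beta n}.\tag{9}
$$

### C.1 Construction for Lemma 4

Apply Lemma 3 with $r=\alpha/\sqrt\varepsilon$ and $\Lambda=A\beta/\alpha\ge A$. Put $\kappa=A\sqrt\varepsilon/1000$. Since $\varepsilon<D(r,\Lambda)\le Lr$, we have

$$
\varepsilon^{3/2}\le L\beta,\qquad \Lambda r\le\frac{\sqrt\beta}A,\qquad M\alpha^2=\frac{A\beta\sqrt\varepsilon}{16},\qquad M\ge\frac A{16\sqrt\beta}.\tag{10}
$$

In particular, $\varepsilon$ and $\kappa$ are as small as needed once $\beta_0$ is small.

**The lower level.** Relabel the coordinates so that $f=\phi_1$. Identify the first two coordinates with $\mathbb C$, equipped with its real inner product. Let $\varphi=\phi_1+i\phi_2$, let $\zeta$ be the corresponding part of $e=y-\phi(x)$, and let $\hat\zeta=\zeta/|\zeta|$.

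On these coordinates set $h=-\zeta+i\hat\zeta$, with $h=0$ at $\zeta=0$. On the other coordinates set $h=-e$. Assumption 2 holds.

If $\zeta_k\ne0$, set $\psi_k=0$. If $\zeta_k=0$, draw $\hat\zeta_k=\pm1$ by a fair coin and set $\psi_k=i\hat\zeta_k$; the estimates below then hold conditionally on the coin. In all cases,

$$
\zeta_{k+1}=(1-\beta_k)\zeta_k+i\beta_k\hat\zeta_k-\big(\varphi(x_{k+1})-\varphi(x_k)\big).\tag{11}
$$

**The main sequence.** Let $x^*$ be the point at the root, and define

$$
v(x,y)=-\Big(1+\mathbf 1\{\|x-x^*\|\le4r\}\,\frac{\min\{|\zeta|,\sqrt\varepsilon\}}r\Big)(x-x^*).
$$

This map is $4$-Lipschitz in $y$, and $v(x)=-(x-x^*)$. So Assumptions 3, 5 and 6 hold, with $F=-\frac12\|x-x^*\|^2$ and $C_F=0$.

Start at $(x^*,\phi(x^*))$ and set $\xi_k=0$ outside $I$. During $I$, the iterate $x_k$ occupies a node $\nu$ of the tree. At an internal node, choose a unit vector $n_\nu\in\mathbb C$ such that $\varphi(x_\nu)-\mathbb E\varphi(x_{\nu'})$ is a nonnegative multiple of $n_\nu$. Let $\vartheta=\arg\hat\zeta_k-\arg n_\nu$, and call the state *aligned* if $\cos\vartheta\ge1/4$. Exactly one of the following occurs.

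- **Reset.** Move to the root, with probability $q_k=\alpha_k(1+\min\{|\zeta_k|,\sqrt\varepsilon\}/r)$.
- **Advance.** Move to the random child $\nu'$, with probability $p_k=M\alpha^2/(\varepsilon+Ms_\nu)$ if $\nu$ is internal and the state is aligned, and $p_k=0$ otherwise.
- **Stay.** Remain at $\nu$ with the remaining probability.

Since $q_k\le2\varepsilon$ and $p_k\le A\beta/(16\sqrt\varepsilon)\le\sqrt\beta$, staying has probability at least $1/2$.

Advances have mean zero, so $\mathbb E_kx_{k+1}=x_k+\alpha_kv(x_k,y_k)$. This is therefore an instance of (1) with centered $\xi_k$. Moreover, $\mathbb E_k\|\xi_k\|^2\le(p_ks_\nu+16q_kr^2)/\alpha_k^2\le4+64$, so Assumption 4 holds.

### C.2 Growth of the tracking error

**The potential.** Let $\Gamma(\vartheta)=2-\sin\vartheta-\frac14\sin2\vartheta$. Put $G_\nu(\zeta)=|\zeta|\Gamma(\vartheta)$ at internal nodes and $G_\nu=0$ at leaves. Then $0\le G_\nu\le4|\zeta|$, and $G_\nu$ is convex because it is positively homogeneous and $\Gamma+\Gamma''>0$. The derivative $\Gamma'=\frac12-\cos\vartheta-\cos^2\vartheta$ is at least $3/16$ in unaligned states and at least $-3/2$ always.

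Define

$$
w_\nu=\frac{(u_\nu+u_0)^2}{16u_0},\qquad R_k=\sqrt\beta+|\zeta_k|+\kappa G_\nu(\zeta_k)+w_\nu .
$$

By (10), $\sqrt\beta+|\zeta_k|\le R_k\le2(\sqrt\beta+|\zeta_k|)$.

On a stay, (11) and convexity give

$$
|\zeta_{k+1}|\ge(1-\beta_k)|\zeta_k|+\frac{\beta_k^2}{2|\zeta_k|+\beta_k},\qquad G_\nu(\zeta_{k+1})\ge(1-\beta_k)G_\nu(\zeta_k)+\beta_k\Gamma'(\vartheta),
$$

the second at internal nodes. On a reset or an advance, use $|\zeta_{k+1}|\ge\langle\hat\zeta_k,\zeta_{k+1}\rangle$ and $G\ge0$. Thus $R_{k+1}-R_k\ge\sum_{j=1}^5T_j$, where

$$
\begin{aligned}
T_1&=-2\beta|\zeta_k|,\qquad\qquad T_2=\frac{\beta^2\,\mathbf 1\{\text{stay}\}}{8(|\zeta_k|+\beta)},\\
T_3&=\mathbf 1\{\nu\text{ internal}\}\big(\kappa\beta_k\Gamma'(\vartheta)\mathbf 1\{\text{stay}\}-4\kappa|\zeta_k|\mathbf 1\{\text{no stay}\}\big),\\
T_4&=-\langle\hat\zeta_k,\Delta\varphi\rangle,\qquad\ \ T_5=\Delta w .
\end{aligned}
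$$

By (10), each $|T_j|\le R_k/10$. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$,

$$
R_k\,\Delta\log R\ge\sum_jT_j^*,\qquad\text{where}\quad T_j^*:=T_j-\frac{5T_j^2}{R_k}\ge T_j-\frac{|T_j|}2 .
$$

**Internal nodes.** Condition first on an advance. Alignment and (10) give, for large $A$,

$$
\mathbb ET_4^*\ge\frac{\delta_\nu}4-\frac{5L^2s_\nu}{\sqrt\beta}\ge\frac{\delta_\nu}4-\frac{Ms_\nu}{16}.
$$

Next, $T_5=w'\Delta u+(\Delta u)^2/(16u_0)$ with $w'=(u_\nu+u_0)/(8u_0)\in[\frac18,\frac14]$, and $|T_5|\le|\Delta u|/4$. Since $5u_0\le\sqrt\beta$, we get $T_5^*\ge w'\Delta u$. By (8),

$$
\mathbb ET_5^*\ge\frac{\varepsilon+Ms_\nu}8-\frac{\delta_\nu}4 .
$$

In an aligned state, advances therefore contribute at least $p_k(\varepsilon+Ms_\nu)/16=M\alpha^2/16\ge3\kappa\beta$ through $T_4^*+T_5^*$. Stays lose at most $\frac94\kappa\beta$ through $T_3^*$. In an unaligned state there is no advance, and stays contribute at least $3\kappa\beta/128$ through $T_3^*$. In both cases the net contribution is at least $\kappa\beta/50$.

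We have $T_2^*\ge0$, and $T_5^*\ge0$ on a reset. The remaining terms are $T_1^*$, $T_3^*$ when there is no stay, and $T_4^*$ on a reset. Their total expected loss is at most

$$
3\beta|\zeta_k|+6\kappa(p_k+q_k)|\zeta_k|+6Lrq_k\le A^2\beta R_k .
$$

Here we used $\kappa p_k\le A^2\beta/16000$, $\kappa q_k\le AL\beta/500$ and $rq_k\le\beta(\sqrt\beta+|\zeta_k|)$. Hence

$$
\mathbb E_k\Delta\log R\ge\frac{\kappa\beta}{50R_k}-A^2\beta.\tag{12}
$$

**Leaves.** Here $T_3=0$ and there is no advance. A reset gives $T_5=3u_0/16$, so $T_4^*+T_5^*\ge3\Lambda r/128-6Lr\ge\Lambda r/64$. Consequently,

$$
R_k\,\mathbb E_k\Delta\log R\ge\frac{A\beta}{128}\min\{|\zeta_k|,\sqrt\varepsilon\}+\frac{\beta^2}{32(|\zeta_k|+\beta)}-3\beta|\zeta_k|.\tag{13}
$$

**Combining the cases.** Let $b=\sqrt\varepsilon/A^2\ge\sqrt\beta$, and suppose $|\zeta_k|\le b$.

At an internal node, $R_k\le4b$. So (12) is at least $(A^3/200000-A^2)\beta\ge\sqrt A\beta$ for large $A$.

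At a leaf, the first and last terms of (13) sum to at least $A\beta|\zeta_k|/256$. Use this sum when $|\zeta_k|\ge\sqrt{\beta/A}$ and the middle term otherwise. Either way, $\mathbb E_k\Delta\log R\ge\sqrt A\beta/1024$.

If instead $|\zeta_k|>b$, both (12) and (13) give $\mathbb E_k\Delta\log R\ge-A^2\beta$. In all states, therefore,

$$
\mathbb E_k\Delta\log R\ge\beta\Big(\frac{\sqrt A}{1024}-2A^2\,\mathbf 1\{|\zeta_k|>b\}\Big).\tag{14}
$$

Sum (14) over $I$ and bound the indicator by $A^4|\zeta_k|^2/\varepsilon$. Using $R_{k_1}\ge\sqrt\beta$ and Jensen's inequality at the endpoint gives (9). This proves Lemma 4.

### C.3 Establishing the lower bound

Take $A=A_0(L)$ and write $\omega=\omega(\alpha,A\beta/\alpha)$.

If $\omega\le2A^4\beta$, use the same lower level with $v=-(x-x^*)$ and $\xi_k=0$, so that $x_k\equiv x^*$. Then $|\zeta_{k+1}|^2=(1-\beta)^2|\zeta_k|^2+\beta^2$. The limit $\beta/(2-\beta)$ gives the claim.

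Otherwise use the construction of Lemma 4 with $\varepsilon=\omega/2$, keeping it active for all $k\ge1$. Then (9) holds with $k_1=1$ for every $n$. The planar part of $y_{k+1}-\phi(x^*)$ is a convex combination of its previous value and a vector of norm at most $1+4Lr$. Hence $|\zeta_k|\le3$. Letting $n\to\infty$ in (9) proves the theorem. ∎

The error can also be transferred to the main sequence. Append to $x$ a coordinate $x'$ with increment $-x'+|\zeta|$, on which $\phi$ does not depend. Its long-run mean equals that of $|\zeta_k|$. This is of order at least $\sqrt{\beta+\omega}$, by the frozen recursion in the first case and by (14) in the second.

## Appendix D. Proof of Theorem 3

**Sufficiency.** If $\phi$ is second-order DC, there are $\Lambda\ge L$ and $B_0$ with $D(r,\Lambda)\le B_0r^2$ for all $r$; large $r$ are covered by $D\le Lr$. Hence $\omega(\alpha,\Lambda)\le\sqrt{B_0}\,\alpha$. If $d_1=1$, take $\Lambda=L$ and omit $\omega$.

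Set $\gamma=\Lambda/c$. Statement 3 follows directly from Theorem 1.

For statement 2, apply Theorem 1 on each epoch $2^j\le k+k_0<2^{j+1}$, with $\alpha=a2^{-j}$. Choose $a$ so that $Ce^{-ca}\le1/4$, and let $k_0+1$ be a sufficiently large power of two. The mean errors at the starts of the epochs satisfy $m_{j+1}\le m_j/4+\mathcal O(2^{-j})$, so $m_j=\mathcal O(2^{-j})$. Theorem 1 extends this bound to all times within each epoch.

**Necessity.** Suppose $d_1\ge2$ and $\phi$ is not second-order DC, but statement 2 or 3 holds. Set $\alpha=a/K$ in the first case and $\alpha=a/\sqrt K$ in the second. Let $\beta=\gamma\alpha$.

Fix $A\ge A_0$ and $H\ge A^4$. Put $\varepsilon=H\beta$ and $r_K=\alpha/\sqrt\varepsilon$, so that $\varepsilon=(H\gamma)^2r_K^2$. There are arbitrarily small $r$ with $D(r,A\gamma)>4(H\gamma)^2r^2$. For each sufficiently small such $r$, some $K$ has $r\le r_K\le2r$, and then $D(r_K,A\gamma)>\varepsilon$. So Lemma 4 applies for infinitely many $K$.

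Under statement 3, take $I=\{1,\dots,K\}$. Since $|\zeta_k|\le3$, (9) gives

$$
\frac{\sqrt A}{1024}\le\frac{2A^6B}{H\gamma a}+o(1).
$$

This is false for large $H$.

Under statement 2, take $I=\{k:K\le k+k_0<2K\}$ with $K\ge2k_0$. Then $\beta n=\gamma a$, and $\mathbb E|\zeta_k|^2\le B'\beta$ for $k\ge k_1$, where $B'=2B/(\gamma a)$. Now (9) gives

$$
\frac{\sqrt A}{1024}\le\frac{2A^6B'}H+\frac{\log(2+2\sqrt{B'})}{\gamma a}.
$$

This is false if we choose $A$ large and then $H$ large. ∎

## Appendix E. Proof of Lemma 1 and Corollary 1

**(a)** On a ball of radius $r$, replace $\theta$ by its tangent map at the center. This changes $T\circ\theta$ by $\mathcal O(r^2)$, uniformly in the center. Each coordinate of the result is a difference of convex functions with uniformly bounded Lipschitz constants.

A continuous piecewise affine function is a finite maximum of finite minima of affine functions (Scholtes, 2012, Chapter 2). Differences of Lipschitz convex functions are closed under maxima and minima. This proves the last claim.

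**(b)** Fix $\Lambda$ and an integer $m>2\pi\Lambda+1$. Let $t_j=1/((j+\frac12)\pi)$. Then $\phi_1(t_j)=(-1)^jt_j^2$ and $t_j-t_{j+1}=\pi t_jt_{j+1}$.

Any function within $t_{n+m}^2/2$ of $\phi_1$ at $t_n,\dots,t_{n+m}$ has $m$ consecutive chord slopes of alternating sign and magnitude at least $1/\pi$. Their total variation exceeds $4\Lambda$, which is impossible for a difference of two $\Lambda$-Lipschitz convex functions. Hence $D(m\pi t_n^2,\Lambda)\ge t_{n+m}^2/2$. As $n\to\infty$, the right side is of the same order as the radius.

**(c)** Since $-h(x,y)\in\partial_yg(x,y)$ and $0\in\partial_yg(x,\phi(x))$, strong convexity gives the monotonicity in Assumption 2. Subtracting the optimality condition gives $\|h\|\le\|Q\|\|e\|+C$, because the slopes of the $\ell_j$ are bounded. The sampling noise is centered and bounded.

Write the minimizer as $T(\theta)$. The graph of each $\partial\ell_j$ is a finite union of polyhedra. By the optimality conditions, so is the graph of $T$. An everywhere defined single-valued map with such a graph is continuous and piecewise affine (Rockafellar and Wets, 1998, Exercise 2.48). Part (a) now applies.

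Corollary 1 follows from (c) and the sufficiency argument of Appendix D, which allows any initial point. ∎

## Appendix F. Technical Lemmas

We use a standard fact. A concave function with oscillation at most $O$ on a ball of radius $2r$ is $O/r$-Lipschitz on the concentric ball of radius $r$. Its restriction to that ball extends to a concave function on $\mathbb R^{d_0}$ with the same Lipschitz constant.

Fix a convex set $\Omega$, a scalar function $f$, a toll $\tau>0$ and a penalty $M\ge0$. The *profit* of a martingale tree in $\Omega$ is

$$
\mathbb E\sum_\nu(\delta_\nu-\tau-Ms_\nu),
$$

where the sum runs over the internal nodes on the random path from the root. Let $S(x)$ be the supremum of the profits of trees rooted at $x$. The one-node tree shows that $S\ge0$.

**Lemma 5 (Duality).** *If $S\le\bar S<\infty$ on $\Omega$, there are $P_\pm:\Omega\to[0,\bar S+\tau]$ such that $|P_+-P_-|\le\tau$ and both functions $P_\pm\pm f-M\|\cdot\|^2$ are concave.*

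*Proof.* Define

$$
P_\pm(x)=\sup_U\mathbb E\big[S(U)\pm(f(U)-f(x))-M\|U-x\|^2\big],
$$

where $U$ ranges over finitely supported random points of $\Omega$ with mean $x$. The choice $U\equiv x$ gives $P_\pm\ge S$. Using $U$ as a first move and attaching nearly optimal trees to its values gives $P_\pm\le S+\tau$. Finally,

$$
P_\pm(x)\pm f(x)-M\|x\|^2=\sup_U\mathbb E\big[S(U)\pm f(U)-M\|U\|^2\big].
$$

The right side is concave in $x$, because admissible laws can be mixed. ∎

**Proof of Lemma 2.** Replace $\varepsilon$ by $\min\{\varepsilon,Lr\}$. Approximants of accuracy $\varepsilon$ still exist on every ball of radius $r$. Fix a coordinate $f$ of $\phi$, and take $\Omega=\mathbb R^{d_0}$, $\tau=2\varepsilon$ and $M=6\Lambda/r$. We first show that $S\le\Lambda r$.

Split the random path $U_0,U_1,\dots$ of a tree into phases. A phase starting at a point $o$ ends when the path first leaves $B(o,r/2)$ or reaches a leaf. Let $f_+-f_-$ approximate $f$ on $B(o,r)$, and put $\chi=f_++f_-$.

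The remainder $f-f_++f_-$ is $3\Lambda$-Lipschitz, so its absolute value at $u$ is at most $\varepsilon+3\Lambda(\|u-o\|-r)_+$. For a step in the phase,

$$
(\|U_{j+1}-o\|-r)_+\le(\|U_{j+1}-U_j\|-r/2)_+\le\frac{\|U_{j+1}-U_j\|^2}{2r}.
$$

By Jensen's inequality, $f_+$ and $f_-$ have nonnegative mean increments. Hence

$$
\delta_j\le\mathbb E_j[\chi(U_{j+1})-\chi(U_j)]+2\varepsilon+\frac{3\Lambda}{2r}s_j .
$$

Over a phase with displacement of length $\ell$, the increments of $\chi$ sum to at most $2\Lambda\ell$. This is at most $4\Lambda\ell^2/r$ if $\ell>r/2$, and at most $\Lambda r$ otherwise. The second case can occur only in the last phase. Orthogonality of martingale increments gives $\mathbb E\sum\ell^2=\mathbb E\sum s_j$. Therefore

$$
\mathbb E\sum_j(\delta_j-2\varepsilon)\le\Lambda r+\frac{6\Lambda}r\,\mathbb E\sum_js_j ,
$$

which proves $S\le\Lambda r$.

Apply Lemma 5, and set $\tilde f=f+\frac12(P_+-P_-)$ and $V_f=\frac12(P_++P_-)$. Then $|\tilde f-f|\le\varepsilon$ and $0\le V_f\le3\Lambda r$. Since $V_f\pm\tilde f=P_\pm\pm f$, Jensen's inequality for the two concave functions gives

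$$
|\mathbb E\tilde f(U)-\tilde f(\bar u)|+\mathbb EV_f(U)-V_f(\bar u)\le M\,\mathbb E\|U-\bar u\|^2 .
$$

On any ball $B(o,2r)$, the concave function $P_\pm\pm f-M\|\cdot-o\|^2$ has oscillation at most $31\Lambda r$. So $P_\pm\pm f$ is $43\Lambda$-Lipschitz on $B(o,r)$, and hence on $\mathbb R^{d_0}$. The same bound holds for $\tilde f$ and $V_f$. Let $\tilde\phi$ have the coordinates $\tilde f$, and let $V$ be the sum of the $V_f$. ∎

**Proof of Lemma 3.** Since $D(r,\Lambda)>\varepsilon$, some coordinate $f$ has no approximant of accuracy $\varepsilon$ on some ball $B(o,r)$. In particular, $\varepsilon<Lr$. Take $\Omega=B(o,2r)$, toll $\varepsilon$ and penalty $0$.

Suppose $S\le\Lambda r/2$ on $\Omega$. Lemma 5 then gives concave functions $P_\pm\pm f$ with oscillation at most $\Lambda r/2+5Lr\le\Lambda r$. So $f_+=\frac12(f-P_-)$ and $f_-=-\frac12(f+P_+)$ are convex and $\Lambda$-Lipschitz on $B(o,r)$. Their difference is within $\varepsilon/2$ of $f$. Extending them to $\mathbb R^{d_0}$ gives a contradiction.

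Thus some tree in $\Omega$ has profit above $\Lambda r/2$. The quantity $\mathbb E\sum s_\nu$ is the variance of its terminal point, so it is at most $4r^2$. With penalty $M=\Lambda/(16r)$, the profit still exceeds $\Lambda r/4$.

Put $u=0$ at the leaves and define, backwards,

$$
u_\nu=\max\{0,\ \delta_\nu-\varepsilon-Ms_\nu+\mathbb Eu_{\nu'}\}.
$$

Turn every node with $u_\nu=0$ into a leaf. Then (8) holds at the remaining internal nodes, and the root has value above $\Lambda r/4$.

Finally, keep only the subtree of a deepest node with value at least $\Lambda r/4$. All its descendants have value below $\Lambda r/4$. Its own value $u_0$ is therefore the largest, and $u_0\le4Lr+\Lambda r/4\le\Lambda r/2$. ∎
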